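# Average-case hardness of Lipschitz certification for deep ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper bounds on the Lipschitz constant of a neural network are used to guarantee robustness and generalization. For a randomly initialized ReLU network with input dimension $d$, depth $L$ and large width $m$, this constant is of order $\sqrt{d\log L}$, yet the standard computable bounds grow exponentially with $L$. We show that exponential growth cannot be avoided in polynomial time, and we find its exact rate. When $d$ is not much smaller than $m$, the best efficiently certifiable bound is $2^L\sqrt m$, up to an absolute constant. A spectral algorithm attains it. The lower bound applies to every polynomial-time algorithm and persists after lazy training. It assumes that it is hard to certify that a random subspace contains no nearly non-negative vector. For fixed depth and $d$ proportional to $m$, it follows from the conjectured hardness of certification for non-negative PCA.

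## Introduction

The Lipschitz constant of a network limits the effect of adversarial perturbations (Szegedy et al., 2014), and upper bounds on it enter margin-based generalization guarantees (Bartlett, Foster and Telgarsky, 2017). For these purposes an estimate is not enough. One needs a bound that is known to be valid for the network at hand.

For random networks, the true value is now well understood. Consider $L$ hidden layers of width $m$ on inputs in $\mathbb R^d$, with the Gaussian initialization of He et al. (2015). Improving on Buchanan, Gilboa and Wright (2021) and Geuchen et al. (2023), Dirksen et al. (2026) proved that a wide network has Lipschitz constant of order $\sqrt{d\log(eL)}$. Depth has almost no effect.

Computable bounds behave very differently. The product of the operator norms of the layers is of order $(2\sqrt2)^L\sqrt m$. Several refinements are available, notably the semidefinite program of Fazlyab et al. (2019) and the bounds of Combettes and Pesquet (2020) and Xu and Sivaranjani (2024). In the related setting of robustness verification, Salman et al. (2019) found a barrier for layer-wise convex relaxations and asked how it could be bypassed.

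Known hardness results do not tell us whether the loss is necessary. Computing the Lipschitz constant is NP-hard (Virmaux and Scaman, 2018; Jordan and Dimakis, 2020), and exact verification stays hard under small random perturbations of the weights (Soltanalian, 2026). Both facts concern specially designed networks. They leave open whether some efficient algorithm certifies a bound polynomial in the depth for a typical one. We answer this question, under an average-case assumption on random subspaces.

**Theorem (Informal).** *Let $m^{1-\delta}\le d\le m$ and $L\le m^{\delta}$, for a small constant $\delta>0$. For a randomly initialized ReLU network, the Lipschitz bound $4\cdot2^L\sqrt m$ can be certified in polynomial time, and the bound $2^L\sqrt m/40$ cannot.*

Thus efficient methods can lower the base of the exponential from $2\sqrt2$ to $2$, and no further. The same limit applies to certifying the largest output on the unit ball, and to certifying the variation of the network on a small ball around a prescribed input.

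The closest earlier result on networks is that of Goldwasser et al. (2022), whose undetectable backdoors obstruct robustness certification. Their white-box constructions concern random feature models with one hidden layer, and do not address depth. The closest earlier technique is the spectral planting of Bandeira, Kunisky and Wein (2020, 2021) and Bandeira et al. (2021), which hides a structured vector in the top eigenspace of a single random matrix. A deep network requires a hidden vector in every layer, each of which must be mapped to the next by the weights and the non-linearity. We obtain all these vectors from one unknown witness, by rotating the hidden layers. Their errors are then controlled by the same certificate that gives the upper bound. As in Wang, Berthet and Plan (2016), the reduction reproduces the null distribution exactly and does not fix an alternative distribution.

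Section 1 describes the networks. Section 2 defines certifiers and gives the spectral one. Section 3 contains the assumption and the hardness results. The main proofs are in Appendix A, and the remaining ones in Appendix B.

## 1 Lipschitz Constants of ReLU Networks

### 1.1 Formulation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For a vector $y$, let $\sigma(y)=y_+=\max(y,0)$ and $y_-=(-y)_+$, entrywise. The letter $C$ denotes positive absolute constants that may change from line to line. Limits are taken as $m\to\infty$, and "with high probability" means with probability tending to one.

A network is a tuple $\theta=(W_1,\dots,W_L,a)$, with $W_1\in\mathbb R^{m\times d}$, $W_2,\dots,W_L\in\mathbb R^{m\times m}$ and $a\in\mathbb R^m$. We assume throughout that $d\le m$. The network computes
$$h_0(x)=x,\qquad h_\ell(x)=\sigma\bigl(W_\ell h_{\ell-1}(x)\bigr),\qquad f_\theta(x)=\langle a,h_L(x)\rangle .$$

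**Definition 1.** Let $\mathrm{Lip}(\theta)$ be the Euclidean Lipschitz constant of $f_\theta$. The *variation* of $\theta$ at $x$ with radius $r$ is
$$\Delta_{x,r}(\theta)=\frac1r\sup_{\|z\|\le r}|f_\theta(x+z)-f_\theta(x)| .$$

Since $\Delta_{x,r}\le\mathrm{Lip}$, any certified bound on $\mathrm{Lip}$ is also one on $\Delta_{x,r}$. The quantity $\Delta_{0,1}$ is the largest absolute output on the unit ball.

### 1.2 Generation via Random Initialization

**Definition 2.** Under *He initialization*, all weights are independent, the entries of each $W_\ell$ are $\mathcal N(0,2/m)$, and those of $a$ are $\mathcal N(0,1)$. A *training map with displacement $\varepsilon$* is a randomized polynomial-time algorithm $T$ whose output $T(\theta)=(W_1',\dots,W_L',a')$ satisfies
$$\max_\ell\|W_\ell'-W_\ell\|\le\varepsilon,\qquad \|a'-a\|\le\varepsilon\sqrt m .$$

The identity is a training map, so all our statements about trained networks include the initial network. We will allow a displacement of order $1/L$. In the lazy regime of gradient descent, the displacement vanishes as the width grows (Allen-Zhu, Li and Song, 2019).

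The following result serves as a benchmark. It is not used in our proofs.

**Proposition 1** (Dirksen et al., 2026). *If $m\ge CdL^6\log(eL)$, then under He initialization $\mathrm{Lip}(\theta)$ is within an absolute constant factor of $\sqrt{d\log(eL)}$, with high probability as $d\to\infty$.*

## 2 Certification of Lipschitz Bounds

### 2.1 Objectives and definition

We use the average-case certifiers of Wang, Berthet and Plan (2016), with two changes. Success is required with high probability, and a vanishing error over the algorithm's own coins is allowed.

**Definition 3.** A *certifier* of a property $\mathcal P$ for a random input $X$ is a randomized algorithm $\psi$ with values in $\{0,1\}$ such that
$$\sup_{x\notin\mathcal P}\mathbb P\{\psi(x)=1\}\to0\qquad\text{and}\qquad\mathbb P\{\psi(X)=1\}\to1 .$$

The first condition concerns every input, so a certifier cannot simply trust that the weights are random. Any method that always returns a valid Lipschitz bound gives a certifier, by comparing its output with a threshold that it meets with high probability.

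As is usual for Gaussian inputs, algorithms may use exact real arithmetic, spectral decompositions and Gaussian samples. They may also use advice of polynomial size, which covers the parameter values and the training data.

### 2.2 Certifier properties

Let $H(\theta)$ be the symmetric $Lm\times Lm$ block tridiagonal matrix whose non-zero blocks are
$$H_{\ell,\ell-1}=W_\ell,\qquad H_{\ell-1,\ell}=W_\ell^\top\qquad(2\le\ell\le L).$$
Define, with the convention $0^0=1$,
$$B(\theta)=e\,\|a\|\,\|W_1\|\,\bigl(\|H(\theta)\|/2\bigr)^{L-1}.$$

**Proposition 2.** *Every network satisfies $\mathrm{Lip}(\theta)\le B(\theta)$. If $L\le m^{1/5}$, $\theta$ has the He initialization and $T$ has displacement $0.01/L$, then $B(T(\theta))\le4\cdot2^L\sqrt m$ with high probability.*

The proof uses only the slope restriction on $\sigma$ that underlies the program of Fazlyab et al. (2019), so $B$ is not a new type of relaxation. Its advantage is that it can be evaluated on random networks. It improves on the product of norms because a vector cannot be optimally aligned with both the layer that produces it and the layer that receives it. We show next that no efficient method improves on $B$ by more than a constant factor.

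## 3 Hardness of Certification

### 3.1 The non-negative vector assumption

For $\kappa>0$, let
$$\mathcal S_{N,n}(\kappa)=\bigl\{G\in\mathbb R^{N\times n}:\ \|(Gc)_-\|>\kappa\sqrt N\text{ for every unit vector }c\bigr\}.$$
This property says that the column space of $G$ contains no nearly non-negative vector. If $N\gg n$ and $\kappa<1/\sqrt2$ is fixed, a standard Gaussian matrix has it with high probability.

**Assumption (A1).** There is $\eta>0$ with the following property. Along any sequence with $n\to\infty$, $n\le N\le n^{1+\eta}$ and $\kappa\ge n^{-\eta}$, there is no polynomial-time certifier of $\mathcal S_{N,n}(\kappa)$ for standard Gaussian matrices.

A certifier would detect every planted distribution that violates the property, so it suffices that one such distribution be hard to detect. Here is a natural candidate. Put $\rho=\kappa^2/4$ and draw $c$ uniformly from the unit sphere. Given $c$, let the rows of $G$ be independent and standard Gaussian on $c^\perp$, with an independent component along $c$ distributed as
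$$A=\frac{\xi-\rho}{\sqrt\rho}+\sqrt\rho\,Z,\qquad \xi\sim\mathrm{Bernoulli}(\rho),\quad Z\sim\mathcal N(0,1)\text{ independent}.$$
Call this law $\mathbf P_1$, and call the standard Gaussian law $\mathbf P_0$.

Since $A$ has mean zero and variance one, this is non-Gaussian component analysis with two matched moments. For that family of problems, statistical query and sum-of-squares lower bounds indicate that about $n^{3/2}$ rows are needed (Diakonikolas, Kane and Stewart, 2017; Diakonikolas et al., 2024). The noise $Z$ is included because lattice methods can solve noiseless discrete instances (Zadik et al., 2022). A calculation of the kind in Mao and Wein (2021) gives direct evidence for our parameters.

**Proposition 3.** *Let $\eta<1/14$, $n\le N\le n^{1+\eta}$ and $n^{-\eta}\le\kappa\le1$. Then $\mathbf P_1\{G\in\mathcal S_{N,n}(\kappa)\}\to0$. Moreover, for some $\eta'>0$, uniformly over polynomials $F$ of degree at most $n^{\eta'}$,*
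$$|\mathbf E_1F-\mathbf E_0F|\le o(1)\sqrt{\mathrm{Var}_0F}.$$

### 3.2 Main results

The reduction itself is unconditional.

**Theorem 4.** *There is an absolute constant $c_0\in(0,0.01]$ for which the following holds. Suppose that*
$$0<\varepsilon\le c_0/L,\qquad \sqrt m\le n\le\min(d,\varepsilon^{16}m),\qquad N=(2L-1)m. \tag{1}$$
*Let $\theta$ have the He initialization, and let $T$ be a training map with displacement $\varepsilon$. If the property $\Delta_{0,1}\le2^L\sqrt m/40$ has a polynomial-time certifier for $T(\theta)$, then $\mathcal S_{N,n}(\varepsilon^3)$ has one for standard Gaussian matrices.*

**Theorem 5.** *Assume* (A1)*. There is $\delta>0$ such that the following hold whenever $m^{1-\delta}\le d\le m$, $1\le L\le m^\delta$ and $\theta$ has the He initialization.*

*(i) For any training map $T$ with displacement $c_0/L$, neither $\Delta_{0,1}\le 2^L\sqrt m/40$ nor $\mathrm{Lip}\le2^L\sqrt m/40$ has a polynomial-time certifier for $T(\theta)$.*

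*(ii) For any deterministic $x$ with $\|x\|\le1$ and any $r$ with $\max(m^{-\delta},2^{11-L})\le r\le1$, the property $\Delta_{x,r}\le2^L\sqrt m/40$ has no polynomial-time certifier for $\theta$.*

Proposition 2 and Theorem 5 determine the best certifiable bound within a factor of $160$, uniformly in the depth. In the common range of Proposition 1 and Theorem 5, we obtain the following orders of magnitude.

| True constant | Best polynomial-time certificate | Product of norms |
|:-:|:-:|:-:|
| $\sqrt{d\log(eL)}$ | $2^L\sqrt m$ | $(2\sqrt2)^L\sqrt m$ |

At fixed depth, (A1) can be replaced by an existing conjecture. Let $M$ be an $N\times N$ matrix from the Gaussian orthogonal ensemble, with limiting spectrum $[-2,2]$, and let
$$\lambda^+(M)=\max\{v^\top Mv:\ \|v\|=1,\ v\ge0\}.$$
Bandeira, Kunisky and Wein (2021) proved that the natural semidefinite relaxation of $\lambda^+$ does no better than the spectral bound $2$. They also gave low-degree evidence that no subexponential-time algorithm does better.

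**Corollary 6.** *Fix $L\ge1$ and $\alpha>0$, and let $\alpha m\le d\le m$. If $\mathrm{Lip}\le2^L\sqrt m/40$ has a polynomial-time certifier under He initialization, then for some constant $\tau>0$, so does $\lambda^+(M)\le2-\tau$ in dimension $N=(2L-1)m$.*

The proof of Theorem 4 rests on a simple identity. If $p$ and $q$ are non-negative and orthogonal, their supports are disjoint, so $\sigma(2p-\beta q)=2p$ for every $\beta\ge0$. From the spectral edge of a block tridiagonal matrix, we construct orthonormal frames with $W_\ell P_{\ell-1}\approx2P_\ell-\beta_\ell Q_\ell$. We then rotate each hidden layer so that $P_\ell$ and $Q_\ell$ line up with two blocks of $G$.

If $G$ is Gaussian, the rotations are uniformly distributed and the law of the network is unchanged. If some $Gc$ is nearly non-negative, the identity applies at every layer, and the signal indexed by $c$ keeps doubling.

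The conclusions about $\mathrm{Lip}$ extend to networks with efficiently samplable biases. The proof of Proposition 2 is unaffected by biases, and adding them cannot decrease $\mathrm{Lip}$, as one sees by scaling the input to infinity (Dirksen et al., 2026). Our reduction does use the rotational invariance of the weights and a large input dimension. It does not cover other weight distributions or small $d$.

## Appendix A: Proofs of Main Results

Condition (1) implies that $\varepsilon\ge m^{-1/32}$ and $L\le m^{1/32}$. The constants denoted by $C$ do not depend on $c_0$, which is taken sufficiently small. Put
$$\gamma_1=1,\qquad\gamma_2=\sqrt2,\qquad\gamma_\ell=2\ \ (\ell\ge3),\qquad\Lambda_\ell=\gamma_1\cdots\gamma_\ell,\qquad\Lambda_0=1 .$$
Then $\max(1,2^{\ell-3/2})\le\Lambda_\ell\le2^\ell$. Let $P_0\in\mathbb R^{d\times n}$ consist of the first $n$ columns of $I_d$. The following lemma is proved at the end of this appendix.

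**Lemma 7.** *Assume* (1)*, and let $\tilde W_1,\dots,\tilde W_{L-1}$ have the He initialization. In randomized polynomial time one can compute numbers $\beta_\ell\in[0,6]$ and matrices $P_\ell,Q_\ell\in\mathbb R^{m\times n}$ such that $(P_\ell\ Q_\ell)$ has orthonormal columns and, with high probability,*
$$\|\tilde W_\ell P_{\ell-1}-\gamma_\ell P_\ell+\beta_\ell Q_\ell\|\le C_1\varepsilon\qquad(1\le\ell\le L-1).$$
*Here $C_1$ is an absolute constant.*

**Proof of Theorem 4.** Let $\psi$ be the assumed certifier. We show that Algorithm 1, which runs in polynomial time, is a certifier of $\mathcal S_{N,n}(\varepsilon^3)$.

> **Algorithm 1.**
>
> **Input:** $G\in\mathbb R^{N\times n}$, cut into $m\times n$ blocks $G_1,G_1',\dots,G_{L-1},G_{L-1}',G_L$.
>
> **Step 1.** Draw $\tilde W_1,\dots,\tilde W_{L-1}$ and compute $(P_\ell,Q_\ell,\beta_\ell)$ by Lemma 7. Put $V_0=P_0$ and $O_0=I_d$.
>
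> **Step 2.** For $1\le \ell\le L-1$, let $(V_\ell\ V_\ell')$ be the factor with orthonormal columns in a polar decomposition of $(G_\ell\ G_\ell')$. Draw $O_\ell$ uniformly among the orthogonal matrices that map $(P_\ell\ Q_\ell)$ to $(V_\ell\ V_\ell')$. Put $W_\ell=O_\ell\tilde W_\ell O_{\ell-1}^\top$.
>
> **Step 3.** Draw independent standard Gaussian $a\in\mathbb R^m$, $Z\in\mathbb R^{m\times n}$, and $Z'$ of the same size as $W_L$. Let row $i$ of $\bar G$ be that of $G_L$ if $a_i<0$, and that of $Z$ otherwise. Put
> $$W_L=\sqrt{2/m}\,\bigl\{\bar GV_{L-1}^\top+Z'(I-V_{L-1}V_{L-1}^\top)\bigr\},\qquad\theta=(W_1,\dots,W_L,a).$$
>
> **Step 4.** Output $0$ unless all of the following hold, the first two for every $1\le\ell\le L-1$:
>
> (a) $\|m^{-1/2}(G_\ell\ G_\ell')-(V_\ell\ V_\ell')\|\le\varepsilon^2$;
>
> (b) $\|W_\ell V_{\ell-1}-\gamma_\ell V_\ell+\beta_\ell V_\ell'\|\le C_1\varepsilon$;
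>
> (c) $\|H(\theta)\|\le4+\varepsilon$, $\ \|W_1\|\le3$, $\ \|a\|\le2\sqrt m$ and $\|G_L^\top a_-\|\le\varepsilon m$.
>
> **Output:** $\psi(T(\theta))$.

*Gaussian input.* Suppose that $G$ is standard Gaussian. The frames $(V_\ell\ V_\ell')$ are then uniformly distributed, independent of each other, and independent of Step 1. Conditionally on Step 1, the matrices $O_1,\dots,O_{L-1}$ are therefore independent and Haar distributed. In particular, they are independent of $(\tilde W_\ell)_\ell$. By rotational invariance, $W_1,\dots,W_{L-1}$ have the He initialization.

Conditionally on Steps 1 and 2 and on $a$, the matrices $\bar G$ and $Z'$ are independent and standard Gaussian. So $W_L$ has independent $\mathcal N(0,2/m)$ entries. Hence $\theta$ has exactly the He initialization, and $\psi(T(\theta))=1$ with high probability.

The tests in Step 4 also pass with high probability:

- With probability at least $1-2e^{-n}$, the singular values of $(G_\ell\ G'_\ell)$ are within $3\sqrt n\le3\varepsilon^8\sqrt m$ of $\sqrt m$. A union bound gives (a).
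- The matrix in (b) is $O_\ell$ times the matrix in Lemma 7.
- The first bound in (c) follows from Lemma 9, and the next two are standard. For the last, $\|G_L^\top a_-\|\le2\sqrt n\,\|a\|\le4\varepsilon^8m$ with high probability.

*Input outside the property.* Now fix any $G$ and any unit vector $c$ with $\|(Gc)_-\|\le\varepsilon^3\sqrt N$. Since $\varepsilon\sqrt{2L}\le1$,
$$\|(Gc)_-\|\le\varepsilon^2\sqrt m. \tag{2}$$
The variables $(a_i)_+(Zc)_{i,+}$ are independent, with mean $1/(2\pi)>1/7$ and variance at most $1$. So, with probability $1-O(1/m)$ uniformly in $G$ and $c$,
$$\langle a_+,(Zc)_+\rangle\ge m/7. \tag{3}$$
Assume that (3) holds and that the tests pass, and write $\theta'=T(\theta)$. We claim that
$$f_{\theta'}(V_0c)>2^L\sqrt m/40. \tag{4}$$
Given (4), the network $\theta'$ violates the property that $\psi$ certifies. Algorithm 1 then outputs $1$ with probability $o(1)$, uniformly in $G$, which proves the theorem.

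To prove (4), first consider one layer $\ell\le L-1$. The vectors $p=V_\ell c$ and $q=V_\ell'c$ are orthonormal. By (a) and (2), $\|p_-\|,\|q_-\|\le2\varepsilon^2$. Hence
$$\langle p_+,q_+\rangle=\langle p+p_-,q+q_-\rangle\le5\varepsilon^2 .$$
For numbers $u,v\ge0$, we have $u-\sigma(u-v)=\min(u,v)\le\sqrt{uv}$. Apply this entrywise to $\gamma_\ell p_+$ and $\beta_\ell q_+$. Replacing $p_+,q_+$ by $p,q$ costs at most $C\varepsilon^2$, so
$$\|\sigma(\gamma_\ell p-\beta_\ell q)-\gamma_\ell p\|\le C\varepsilon. \tag{5}$$
Put $z_\ell=\Lambda_\ell V_\ell c$. By (b), (5), the bound $\|W_\ell'-W_\ell\|\le\varepsilon$ and the positive homogeneity of $\sigma$,
$$\|\sigma(W_\ell'z_{\ell-1})-z_\ell\|\le C\varepsilon2^\ell\qquad(1\le\ell\le L-1). \tag{6}$$

Next we propagate these errors. Let $F_\ell$ be the map from the activations of layer $\ell$ to the output of $\theta'$. Thus $F_0=f_{\theta'}$ and $F_{\ell-1}(z)=F_\ell(\sigma(W'_\ell z))$. By (c), we have $\|H(\theta')\|\le4+3\varepsilon$ and $\|a'\|\le3\sqrt m$. Since $\varepsilon L\le1$, Lemma 8 shows that $F_\ell$ is $C2^{L-\ell}\sqrt m$-Lipschitz for $\ell\ge1$. With (6), this gives
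$$|F_{\ell-1}(z_{\ell-1})-F_\ell(z_\ell)|\le C\varepsilon2^L\sqrt m\qquad(1\le\ell\le L-1).$$
By (c), $\|W_L\|\le5$. Replacing $(W_L',a')$ by $(W_L,a)$ therefore changes $F_{L-1}(z_{L-1})$ by at most $C\varepsilon2^L\sqrt m$. As $W_LV_{L-1}=\sqrt{2/m}\,\bar G$, summing the errors yields
$$f_{\theta'}(V_0c)\ge\Lambda_{L-1}\sqrt{2/m}\,\langle a,\sigma(\bar Gc)\rangle-CL\varepsilon2^L\sqrt m. \tag{7}$$

Finally, by the definition of $\bar G$, together with (2), (3) and (c),
$$\begin{aligned}\langle a,\sigma(\bar Gc)\rangle&=\langle a_+,(Zc)_+\rangle-\langle a_-,G_Lc\rangle-\langle a_-,(G_Lc)_-\rangle\\&\ge m/7-\varepsilon m-2\varepsilon^2m\ \ge\ m/8.\end{aligned}\tag{8}$$
Since $\Lambda_{L-1}\ge2^{L-5/2}$, the right side of (7) is at least $(1/32-Cc_0)2^L\sqrt m$. This proves (4) when $c_0$ is small enough. ∎

**Proof of Theorem 5.** Let $n=\lfloor m^{1-32\delta}\rfloor$. Take $\varepsilon=c_0/L$ for part (i), and $\varepsilon=m^{-2\delta}$ for part (ii). If $\delta$ is small enough in terms of $\eta$, then for large $m$ condition (1) holds, $N\le n^{1+\eta}$ and $\varepsilon^3\ge n^{-\eta}$. Part (i) now follows from Theorem 4 and (A1).

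For part (ii), suppose that a certifier $\psi$ exists. Run Algorithm 1 with $T$ equal to the identity. Write $b_\ell=W_\ell h_{\ell-1}(x)$, and add the following tests to Step 4:
$$\|b_L\|\le2,\qquad \|b_\ell\|_\infty\le\frac{\log m}{\sqrt m},\qquad\|(V_\ell\ V_\ell')^\top\mathbf 1\|\le\varepsilon^2\sqrt m\qquad(1\le\ell\le L-1).$$

These pass with high probability when $G$ is Gaussian. Indeed, given the earlier layers, $b_\ell$ has independent $\mathcal N(0,2\|h_{\ell-1}(x)\|^2/m)$ entries. By Bernstein's inequality, each layer multiplies $\|h_{\ell-1}(x)\|$ by $1+O(\sqrt{\log m/m})$, with probability at least $1-1/m$. So $\|h_\ell(x)\|\le1+o(1)$ for all $\ell$, and Gaussian tail bounds give the first two tests. The squared norm in the third test has mean $2n$. By Markov's inequality, that test fails for some $\ell$ with probability at most $2L\varepsilon^{12}\to0$.

Now suppose that (2) and (3) hold and that all tests pass. With $p,q$ as before,
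$$\|p\|_1=\langle\mathbf 1,p\rangle+2\|p_-\|_1\le5\varepsilon^2\sqrt m,$$
and the same holds for $q$. Hence $y=\gamma_\ell p-\beta_\ell q$ satisfies $\|y\|_1\le C\varepsilon^2\sqrt m$. For real $u,v$, we have $|\sigma(u+v)-\sigma(u)-\sigma(v)|\le\min(|u|,|v|)$. Taking $t=r\Lambda_{\ell-1}\ge r$, we obtain
$$\|\sigma(b_\ell+ty)-\sigma(b_\ell)-t\sigma(y)\|^2\le t\|b_\ell\|_\infty\|y\|_1\le Ct^2\bar\varepsilon^2,\qquad\bar\varepsilon=\varepsilon\sqrt{(\log m)/r}.$$
Together with (b) and (5), this shows that the vectors $z_\ell=h_\ell(x)+r\Lambda_\ell V_\ell c$ satisfy (6) with right side $Cr\bar\varepsilon2^\ell$. Note that $L\bar\varepsilon\to0$.

We sum the errors as in (7). Dropping $b_L$ from the last pre-activation changes the output by at most $\|a\|\|b_L\|\le4\sqrt m$. Also $|f_\theta(x)|\le4\sqrt m$. By (8),
$$f_\theta(x+rV_0c)-f_\theta(x)\ge\bigl(1/32-o(1)\bigr)r2^L\sqrt m-8\sqrt m>r2^L\sqrt m/40,$$
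where the last step uses $r2^L\ge2^{11}$. The modified algorithm is therefore a certifier of $\mathcal S_{N,n}(\varepsilon^3)$, contrary to (A1). ∎

**Proof of Corollary 6.** Apply Theorem 4 with $\varepsilon=c_0/L$ and $n=\lfloor\min(\alpha,\varepsilon^{16})m\rfloor$. We obtain a certifier $\phi$ of $\mathcal S_{N,n}(\kappa)$, where $\kappa=\varepsilon^3$ is constant and $n/N$ has a limit in $(0,1)$. By the semicircle law, there is a constant $g>0$ such that $\lambda_{n+1}(M)\le2-g$ with high probability. Put $\tau=g\kappa^2/72$.

Given $M$, let $U$ be a uniformly random orthonormal basis of the span of its top $n$ eigenvectors. Put $G=U(Z^\top Z)^{1/2}$, where $Z\in\mathbb R^{N\times n}$ is an independent standard Gaussian matrix. Accept if
$$\lambda_1(M)\le2+\tau,\qquad\lambda_{n+1}(M)\le2-g,\qquad\|G\|\le3\sqrt N,\qquad\phi(G)=1 .$$
When $M$ is drawn from the Gaussian orthogonal ensemble, $G$ is standard Gaussian, so we accept with high probability.

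Suppose that the first three conditions hold and that some unit vector $v\ge0$ has $v^\top Mv>2-\tau$. Write $v=Gw+v_\perp$, with $v_\perp$ orthogonal to the columns of $G$. Then $\|v_\perp\|^2\le2\tau/g=\kappa^2/36$. It follows that $\|(Gw)_-\|\le\kappa/6$ and $\|w\|\ge\|Gw\|/\|G\|\ge1/(6\sqrt N)$. Thus $G\notin\mathcal S_{N,n}(\kappa)$, and $\phi$ accepts with probability $o(1)$. ∎

**Proof of Lemma 7.** We may assume that $L\ge2$. To make all layers play the same role, we close the chain into a cycle of length $K=L+2$. For $\ell\in\mathbb Z/K\mathbb Z$, put $M_\ell=\tilde W_\ell$ if $2\le\ell\le L-1$. Let the other $M_\ell$ be fresh $m\times m$ matrices with independent $\mathcal N(0,2/m)$ entries.

Let $H$ be the symmetric matrix whose non-zero blocks are $H_{\ell,\ell-1}=M_\ell$ and their transposes. It is independent of $\tilde W_1$. Its law is invariant under cyclic shifts of the blocks and under $H\mapsto-H$.

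Let $\varphi$ equal $0$ on $(-\infty,4-2\varepsilon]$, equal $1$ on $[4-\varepsilon,\infty)$, and be linear in between. Define
$$\Phi=\varphi(H),\qquad s_\ell=\operatorname{tr}\Phi_{\ell\ell},\qquad t_\ell=\operatorname{tr}(M_\ell\Phi_{\ell-1,\ell}).$$
Let $s$ and $t$ be the averages of $s_\ell$ and $t_\ell$ over the cycle. Then $\operatorname{tr}\Phi=Ks$, $\operatorname{tr}(H\Phi)=2Kt$ and $s\le m$.

*Step 1: many eigenvalues lie near the edge.* Let $k=\lceil\varepsilon^{-2}\rceil$. Every term in Wick's expansion of $\mathbb E\operatorname{tr}H^{2k}$ is non-negative. The variances in each row of $H$ sum to $4$, so each non-crossing pairing contributes at least $Km4^k$. The number of such pairings is the $k$th Catalan number, which is at least $4^k/(Ck^{3/2})$. Hence
$$(Km)^{-1}\,\mathbb E\operatorname{tr}(H/4)^{2k}\ge\varepsilon^3/C .$$

Let $\nu\in[0,1]$ be the fraction of eigenvalues of absolute value at least $4-\varepsilon$. By the Cauchy–Schwarz inequality, the left side above is at most
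$$e^{-1/(2\varepsilon)}+(\mathbb E\nu)^{1/2}\bigl\{\mathbb E(\|H\|/4)^{4k}\bigr\}^{1/2}.$$
Since $u\le e^{u-1}$ and $k\le m^{1/16}+1$, Lemma 9 gives, for large $m$,
$$\mathbb E(\|H\|/4)^{4k}\le\mathbb Ee^{k(\|H\|-4)}\le\exp(km^{-1/4}+2k^2/m)\le2 .$$
For $c_0$ small, it follows that $\mathbb E\nu\ge\varepsilon^6/C$. By the symmetry $H\mapsto-H$, we conclude that $\mathbb Es\ge m\,\mathbb E\nu/2\ge\varepsilon^6m/C$.

*Step 2: the edge is spread evenly over the layers.* The map $H\mapsto\varphi(H)$ is $\varepsilon^{-1}$-Lipschitz in Frobenius norm (Bhatia, 1997, Chapter VII). In the same norm, $H$ is a $2m^{-1/2}$-Lipschitz function of its underlying standard Gaussian variables. The gradients of $s_\ell$ and $t_\ell$ in these variables therefore have norms at most
$$2/\varepsilon\qquad\text{and}\qquad2+2\|M_\ell\|_F/(\varepsilon\sqrt m),$$
respectively. By the Gaussian Poincaré inequality, both variances are at most $C/\varepsilon^2$.

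By cyclic symmetry, the means do not depend on $\ell$. Chebyshev's inequality shows that all $s_\ell$ and $t_\ell$ are within $\sqrt m$ of their means, except with probability $CK/(\varepsilon^2m)\to0$. Moreover, $\|H\|\le4+\varepsilon$ with high probability, and in that case $|t-2s|\le\varepsilon s$ by the choice of $\varphi$. Since $\sqrt m\le\varepsilon^8m$, with high probability we have, for all $\ell$,
$$\|M_\ell\|\le5,\qquad s\ge\varepsilon^6m/C,\qquad |s_\ell/s-1|\le C\varepsilon^2,\qquad|t_\ell/s-2|\le C\varepsilon. \tag{9}$$
If (9) fails, we return arbitrary orthonormal frames and $\beta_\ell=0$. From now on, we condition on a matrix $H$ that satisfies (9).

*Step 3: sampling the frames.* Let $\Gamma\in\mathbb R^{Km\times n}$ be a fresh standard Gaussian matrix, and let $U_\ell\in\mathbb R^{m\times n}$ be block $\ell$ of $s^{-1/2}\Phi^{1/2}\Gamma$. Let $E=\tilde W_1P_0/\sqrt2$, so that $\sqrt m\,E$ is standard Gaussian and independent of $\Gamma$. Define
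$$X_0=P_0,\qquad X_1=(E+U_1)/\sqrt2,\qquad X_\ell=U_\ell\ \ (\ell\ge2),\qquad Y_\ell=\tilde W_\ell X_{\ell-1}.$$
In particular, $Y_1=\sqrt2E$.

Let $\bar\Gamma$ be the matrix obtained by stacking $\sqrt m\,E$ and $\Gamma$. For $1\le\ell\le L-1$, both $X_\ell$ and $Y_\ell$ have the form $s^{-1/2}J\bar\Gamma$, where $J$ is a fixed matrix with $m$ rows and norm at most $C$. The expected Gram matrix of $(X_\ell\ Y_\ell)$ is therefore $\Sigma_\ell\otimes I_n$, for a computable positive semidefinite $2\times2$ matrix $\Sigma_\ell$. By Lemma 10 and a union bound, with high probability
$$\bigl\|(X_\ell\ Y_\ell)^\top(X_\ell\ Y_\ell)-\Sigma_\ell\otimes I_n\bigr\|\le C\sqrt{mn}/s\le C\varepsilon^2\qquad(1\le\ell\le L-1). \tag{10}$$

To evaluate $\Sigma_\ell$, note that cross terms between $E$ and $\Gamma$ have mean zero, while
$$\mathbb E\,E^\top E=I_n,\qquad\mathbb E\,U_\ell^\top U_\ell=(s_\ell/s)I_n,\qquad\mathbb E\,U_\ell^\top M_\ell U_{\ell-1}=(t_\ell/s)I_n .$$
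By (9), we get $(\Sigma_\ell)_{11}=1+O(\varepsilon^2)$, $(\Sigma_\ell)_{12}=\gamma_\ell+O(\varepsilon)$ and $(\Sigma_\ell)_{22}\le26$. So $\Sigma_\ell=R_\ell^\top R_\ell$, where
$$R_\ell=\begin{pmatrix}1+O(\varepsilon^2)&\gamma_\ell+O(\varepsilon)\\0&-\beta_\ell\end{pmatrix},\qquad0\le\beta_\ell\le6 .$$

By (10) and Lemma 11, we can compute a matrix $(P_\ell\ Q_\ell)$ with orthonormal columns such that
$$\|(X_\ell\ Y_\ell)-(P_\ell\ Q_\ell)(R_\ell\otimes I_n)\|\le C\varepsilon .$$
Thus $\|X_\ell-P_\ell\|\le C\varepsilon$ and $\|Y_\ell-\gamma_\ell P_\ell+\beta_\ell Q_\ell\|\le C\varepsilon$. Finally, $\tilde W_\ell P_{\ell-1}-Y_\ell$ vanishes for $\ell=1$. For $\ell\ge2$, its norm is at most $5\|P_{\ell-1}-X_{\ell-1}\|\le C\varepsilon$. ∎

## Appendix B: Auxiliary Results

**Proof of Proposition 2.** The first layer is $\|W_1\|$-Lipschitz and the output layer is $\|a\|$-Lipschitz. Lemma 8 with $\ell=1$ then gives $\mathrm{Lip}\le B$.

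Under He initialization, Lemma 9 and standard Gaussian estimates give, with high probability,
$$\|a\|\le(1+o(1))\sqrt m,\qquad\|W_1\|\le2\sqrt2+o(1),\qquad\|H(\theta)\|\le4+m^{-1/4}.$$
A displacement of $\varepsilon=0.01/L$ increases these norms by at most $\varepsilon\sqrt m$, $\varepsilon$ and $2\varepsilon$, respectively. Since $Lm^{-1/4}\to0$, for large $m$ we obtain
$$B(T(\theta))\le(1+o(1))\,e\cdot1.01\cdot(2\sqrt2+0.01)\,e^{0.005}\,2^{L-1}\sqrt m<4\cdot2^L\sqrt m .\qquad∎$$

**Proof of Proposition 3.** We have $A_-^2\le\rho(Z-1)^2$ and $\mathbb E(Z-1)^2=2$. Under $\mathbf P_1$, it follows that $\|(Gc)_-\|^2\le4\rho N=\kappa^2N$ with high probability.

Let $\mathrm h_j$ be the orthonormal Hermite polynomials, and put $\alpha_j=\mathbb E\,\mathrm h_j(A)$. Then $\alpha_0=1$ and $\alpha_1=\alpha_2=0$. The formula $\mathrm h_j(u)=\mathbb E(u+\mathrm iZ')^j/\sqrt{j!}$, with $Z'\sim\mathcal N(0,1)$, gives $\alpha_j^2\le(C/\rho)^j$.

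Given $c$, the likelihood ratio of one row $g$ is $\sum_j\alpha_j\mathrm h_j(\langle g,c\rangle)$. Moreover,
$$\mathbf E_0\,\mathrm h_j(\langle g,c\rangle)\,\mathrm h_k(\langle g,c'\rangle)=\mathbb 1\{j=k\}\langle c,c'\rangle^j .$$
Let $c'$ be an independent copy of $c$. Projecting the likelihood ratio onto polynomials of degree at most $D$ gives
$$\sup_{\deg F\le D}\frac{(\mathbf E_1F-\mathbf E_0F)^2}{\mathrm{Var}_0F}=\sum_{t=3}^D\mathbb E\langle c,c'\rangle^t\sum_{j_1+\dots+j_N=t}\ \prod_{i=1}^N\alpha_{j_i}^2 .$$

A non-zero product has at most $t/3$ non-zero indices, so there are at most $2^tN^{t/3}$ such products. Also $0\le\mathbb E\langle c,c'\rangle^t\le(t/n)^{t/2}$. The sum is therefore at most $\sum_{t\ge3}\omega^t$, where
$$\omega=\frac{C\sqrt D\,N^{1/3}}{\rho\sqrt n}\le C\sqrt D\,n^{7\eta/3-1/6}.$$
As $\eta<1/14$, this tends to zero for $D=n^{\eta'}$ with $\eta'$ small enough. ∎

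**Lemma 8.** *For any network and any $1\le\ell\le L$, the map from the activations of layer $\ell$ to those of layer $L$ is $e(\|H(\theta)\|/2)^{L-\ell}$-Lipschitz on $\mathbb R^m$.*

*Proof.* We may assume that $t=L-\ell\ge1$. Let $v_\ell,\dots,v_L$ be the differences between the activations of two trajectories. We may also assume that $v_L\ne0$, in which case every $v_j$ is non-zero. Since $\sigma$ is non-decreasing and $1$-Lipschitz in each coordinate,
$$\|v_j\|^2\le\langle v_j,W_jv_{j-1}\rangle .$$
Put $u_j=v_j/\|v_j\|$ and $u=(0,\dots,0,u_\ell,\dots,u_L)\in\mathbb R^{Lm}$. Then
$$\sum_{j=\ell+1}^L\frac{\|v_j\|}{\|v_{j-1}\|}\le\sum_{j=\ell+1}^L\langle u_j,W_ju_{j-1}\rangle=\frac12u^\top H(\theta)u\le\frac{t+1}2\|H(\theta)\| .$$
By the inequality between arithmetic and geometric means, $\|v_L\|/\|v_\ell\|\le(1+1/t)^t(\|H(\theta)\|/2)^t$. ∎

**Lemma 9.** *Let $H$ be either $H(\theta)$ under He initialization or the cyclic matrix in the proof of Lemma 7, with at most $m$ block rows. For large $m$ and all $\lambda\ge0$,*
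$$\mathbb Ee^{\lambda(\|H\|-4)}\le\exp\bigl(\lambda m^{-1/4}/2+2\lambda^2/m\bigr).$$
*In particular, $\|H\|\le4+m^{-1/4}$ with high probability.*

*Proof.* We use Theorem 1.1 of Bandeira and van Handel (2016). Let $X$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent centred Gaussians. Suppose that the variances in each row sum to at most $v^2$, and that each variance is at most $v_*^2$. The theorem states that, for $0<\zeta\le1/2$,
$$\mathbb E\|X\|\le(1+\zeta)\Bigl\{2v+\frac{6v_*\sqrt{\log p}}{\sqrt{\log(1+\zeta)}}\Bigr\}.$$
Here $v=2$, $v_*=\sqrt{2/m}$ and $p\le m^2$. Taking $\zeta=m^{-1/3}$ gives $\mathbb E\|H\|\le4+m^{-1/4}/2$ for large $m$. The norm $\|H\|$ is a $2m^{-1/2}$-Lipschitz function of standard Gaussian variables, so both claims follow from Gaussian concentration. ∎

**Lemma 10.** *Let $\Gamma$ be a standard Gaussian matrix with $n\le m$ columns, and let $D$ be a fixed square matrix of rank at most $m$. With probability at least $1-2e^{-n}$,*
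$$\|\Gamma^\top D\Gamma-\operatorname{tr}(D)I_n\|\le C\|D\|\sqrt{mn}.$$

*Proof.* For unit vectors $u,v$, the variable $u^\top\Gamma^\top D\Gamma v$ is a Gaussian quadratic form with mean $\operatorname{tr}(D)\langle u,v\rangle$. Its matrix $uv^\top\otimes D$ has operator norm $\|D\|$ and Frobenius norm at most $\|D\|\sqrt m$. By the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), it deviates from its mean by more than $C\|D\|\sqrt{mn}$ with probability at most $2e^{-6n}$. A union bound over all pairs in a $1/4$-net of the sphere, of size at most $9^n$, completes the proof. ∎

**Lemma 11.** *Let $X\in\mathbb R^{m\times k}$ and $R\in\mathbb R^{k\times k}$, with $k\le m$. One can compute a matrix $S$ with orthonormal columns such that $\|X-SR\|\le\|X^\top X-R^\top R\|^{1/2}$.*

*Proof.* Take polar decompositions $X=S_1(X^\top X)^{1/2}$ and $R=S_2(R^\top R)^{1/2}$, and put $S=S_1S_2^\top$. Then $\|X-SR\|=\|(X^\top X)^{1/2}-(R^\top R)^{1/2}\|$. The claim follows because positive semidefinite matrices satisfy $\|A_1^{1/2}-A_2^{1/2}\|\le\|A_1-A_2\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1). ∎

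## References

Allen-Zhu, Z., Li, Y. and Song, Z. (2019) A convergence theory for deep learning via over-parameterization. *ICML*.

Bandeira, A. S., Banks, J., Kunisky, D., Moore, C. and Wein, A. S. (2021) Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. *COLT*.

Bandeira, A. S., Kunisky, D. and Wein, A. S. (2020) Computational hardness of certifying bounds on constrained PCA problems. *ITCS*.

Bandeira, A. S., Kunisky, D. and Wein, A. S. (2021) Average-case integrality gap for non-negative principal component analysis. *MSML*.

Bandeira, A. S. and van Handel, R. (2016) Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, **44**, 2479–2506.

Bartlett, P. L., Foster, D. J. and Telgarsky, M. (2017) Spectrally-normalized margin bounds for neural networks. *NeurIPS*.

Bhatia, R. (1997) *Matrix Analysis*. Springer.

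Buchanan, S., Gilboa, D. and Wright, J. (2021) Deep networks and the multiple manifold problem. *ICLR*.

Combettes, P. L. and Pesquet, J.-C. (2020) Lipschitz certificates for layered network structures driven by averaged activation operators. *SIAM J. Math. Data Sci.*, **2**, 529–557.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017) Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Diakonikolas, I., Karmalkar, S., Pang, S. and Potechin, A. (2024) Sum-of-squares lower bounds for non-Gaussian component analysis. *FOCS*.

Dirksen, S., Finke, P., Geuchen, P., Stöger, D. and Voigtlaender, F. (2026) Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695, revised version.

Fazlyab, M., Robey, A., Hassani, H., Morari, M. and Pappas, G. J. (2019) Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS*.

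Geuchen, P. et al. (2023) Upper and lower bounds for the Lipschitz constant of random neural networks. arXiv:2311.01356.

Goldwasser, S., Kim, M. P., Vaikuntanathan, V. and Zamir, O. (2022) Planting undetectable backdoors in machine learning models. *FOCS*.

He, K., Zhang, X., Ren, S. and Sun, J. (2015) Delving deep into rectifiers: surpassing human-level performance on ImageNet classification. *ICCV*.

Jordan, M. and Dimakis, A. G. (2020) Exactly computing the local Lipschitz constant of ReLU networks. *NeurIPS*.

Mao, C. and Wein, A. S. (2021) Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

Salman, H., Yang, G., Zhang, H., Hsieh, C.-J. and Zhang, P. (2019) A convex relaxation barrier to tight robustness verification of neural networks. *NeurIPS*.

Soltanalian, M. (2026) Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375.

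Szegedy, C., Zaremba, W., Sutskever, I., Bruna, J., Erhan, D., Goodfellow, I. and Fergus, R. (2014) Intriguing properties of neural networks. *ICLR*.

Vershynin, R. (2018) *High-Dimensional Probability*. Cambridge University Press.

Virmaux, A. and Scaman, K. (2018) Lipschitz regularity of deep neural networks: analysis and efficient estimation. *NeurIPS*.

Wang, T., Berthet, Q. and Plan, Y. (2016) Average-case hardness of RIP certification. *NeurIPS*.

Xu, Y. and Sivaranjani, S. (2024) ECLipsE: efficient compositional Lipschitz constant estimation for deep neural networks. *NeurIPS*.

Zadik, I., Song, M. J., Wein, A. S. and Bruna, J. (2022) Lattice-based methods surpass sum-of-squares in clustering. *COLT*.
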